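\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs,mdframed,hyperref}

\newcommand{\bigo}{\mathcal{O}}
\newcommand{\target}{v^{*}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Bin}{\mathrm{Bin}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algo}[theorem]{Algorithm}

\title{Noisy Graph Searching at High Noise:\\ Faster than Binary Search, and Tight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the search for a target in a connected $n$-vertex graph. A query to a
vertex either confirms the target or returns an edge of a shortest path to it,
and each reply is wrong independently with probability $p=\frac12-\eps$.
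Dereniowski, \L{}ukasiewicz and Uzna\'nski [STACS 2025] solve this problem for
all $p$ with the leading term $(\log_2 n)/I(p)$, where $I(p)=1-H(p)$. This is
the information bound for noisy binary search. We show that for graphs it is not
optimal at high noise, and we determine how far it can be lowered: $n$ has to be
replaced by $N=\max\{2,nI(p)\}=\Theta(1+\eps^2n)$.

For every $0<p<\frac12$ and failure probability $\delta\le\frac12$, the expected
query complexity of the hardest graph is
\[
\frac{(1-\delta)\log_2N}{I(p)}
+\frac{\log_2\delta^{-1}}{(1-2p)\log_2\frac{1-p}{p}}
\pm\frac{\bigo(\log\log(N/\delta))}{I(p)} .
\]
For $p\ge\frac14$, $\delta\le\frac14$ and large $N/\delta$, its worst-case query
complexity is
$(\log_2N+\Theta(\sqrt{\log N\log\delta^{-1}})+\Theta(\log\delta^{-1}))/I(p)$,
and we find the hidden constants as $\eps\to0$. The lower bounds hold on a path.
For example, if $\eps=n^{-1/2}$ and $\delta$ is fixed, then $\bigo(n)$ queries
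suffice in every graph, while a sorted array needs $\Omega(n\log n)$. Finally,
if a fraction $p\ge\frac14$ of the replies are adversarial lies, then
deterministic search on a path has a third leading term,
$\log_2(\eps n)/I(p)$, as $\eps n\to\infty$.
\end{abstract}

\textbf{Keywords:} Graph Searching, Noisy Binary Search, Query Complexity, Lower Bounds

\section{Introduction}

\subsection{Problem statement}

In \emph{noisy graph searching} an algorithm knows a connected undirected graph
on $n\ge2$ vertices and has to locate a hidden \emph{target} vertex $\target$.
It adaptively \emph{queries} vertices. A correct reply to a query $q$ says that
$q=\target$, or names a neighbor of $q$ that is closer to $\target$. With
probability $p=\frac12-\eps$, independently for each query, an adversary
substitutes an incorrect reply. The algorithm may fail with probability at most
$\delta$, and its cost is the number of queries.

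The problem is modeled on noisy binary search in a sorted array. There, a
comparison carries at most $I(p)=1-H(p)$ bits, where $H$ is the binary entropy,
so about $(\log_2n)/I(p)$ comparisons are necessary. Dereniowski,
\L{}ukasiewicz and Uzna\'nski~\cite{DLU} reach this leading term both in arrays
and in arbitrary graphs, with bounds that are stated uniformly in $p$. They also
point out that the two models are not directly comparable, since a query on a
path has three possible replies.

For fixed $p$ this difference does not affect the leading term~\cite{EKMS}. We
ask whether the graph bounds of~\cite{DLU} are optimal in the whole range in
which they are stated. They are not: when $p$ is close to $\frac12$, every graph
is easier to search than an array of the same size.

\subsection{Overview of our results}

All logarithms are binary unless written $\ln$, and all constants hidden in
$\bigo$, $\Omega$ and $\Theta$ are absolute. Throughout the paper
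\[
I=I(p),\qquad \Gamma=\frac{1-p}{p},\qquad K=(1-2p)\log\Gamma,\qquad
N=\max\{2,nI\},\qquad \Lambda=2+\log\frac N\delta .
\]
We have $I=\Theta(\eps^2)$. The number $N$ acts as the effective size of the
graph. The first theorem concerns the expected number of queries.

\begin{theorem}\label{thm:exp}
Let $n\ge2$, $0<p<\frac12$ and $0<\delta\le\frac12$, and put
\[
T=\frac{(1-\delta)\log N}{I}+\frac{\log\delta^{-1}}{K}.
\]
\begin{enumerate}
\item[(a)] Every connected $n$-vertex graph can be searched with failure
probability at most $\delta$ using at most $T+\bigo(\log\Lambda)/I$ queries in
expectation. If the factor $1-\delta$ is dropped from $T$, the algorithm can be
taken deterministic.
\item[(b)] On the $n$-vertex path, every randomized algorithm with failure
probability at most $\delta$ makes at least $T-\bigo(\log\Lambda)/I$ queries in
expectation, for some target and adversary.
\end{enumerate}
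\end{theorem}

In the \emph{worst-case} setting the number of queries is bounded in every run.
Let $Z$ be a standard normal variable, and define $\Psi$, $\beta$ and $\kappa$ by
\[
\Psi(x)=\Pr\bigl[Z\ge x\sqrt{2\ln2}\,\bigr],\qquad \Psi(\beta)=\delta,\qquad
\kappa=\sqrt{1-4\eps^2}.
\]
For $\delta\le\frac14$ we have $\beta^2=\Theta(\log\delta^{-1})$, and
$\beta^2\sim\log\delta^{-1}$ as $\delta\to0$.

\begin{theorem}\label{thm:wc}
Let $n\ge2$, $\frac14\le p<\frac12$ and $0<\delta\le\frac14$.
\begin{enumerate}
\item[(a)] Every connected $n$-vertex graph can be searched deterministically,
with failure probability at most $\delta$, using at most $Q^{+}$ queries, where
\[
\sqrt{IQ^{+}}\le\sqrt{\log N}
+\Bigl(\kappa^{-1}+\bigo\bigl(\tfrac{\log\Lambda}{\sqrt\Lambda}\bigr)\Bigr)\beta .
\]
\item[(b)] If a randomized algorithm searches the $n$-vertex path with failure
probability at most $\delta$ using at most $Q$ queries, then
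\[
\sqrt{IQ}\ge\sqrt{\log N}
+\Bigl(\kappa-\bigo\bigl(\tfrac{\log\Lambda}{\sqrt\Lambda}\bigr)\Bigr)\beta .
\]
\end{enumerate}
\end{theorem}

Here $\sqrt3/2\le\kappa\le1$ and $\kappa\to1$ as $\eps\to0$. Squaring the two
bounds gives the following.

\begin{corollary}\label{cor:wc}
Let $\frac14\le p<\frac12$ and $0<\delta\le\frac14$, and let $N/\delta$ exceed a
suitable absolute constant. The worst-case query complexity of the hardest
$n$-vertex graph is
\[
\frac1I\Bigl(\log N+\Theta\bigl(\sqrt{\log N\log\delta^{-1}}\bigr)
+\Theta(\log\delta^{-1})\Bigr).
\]
If $\eps\to0$ and $N/\delta\to\infty$, it is
$(1+o(1))\bigl(\sqrt{\log N}+\sqrt{\log\delta^{-1}}\bigr)^2/I$.
\end{corollary}

To see the size of the gain, fix $\delta$ and let $\eps=n^{-c}$. For
$0<c<\frac12$ the worst-case complexity is $(1-2c+o(1))(\log n)/I$. For
$c\ge\frac12$ it is $\bigo(\eps^{-2})$, which is the order needed to learn a
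single noisy bit.

The worst-case graph analyses in~\cite{DLU,DTUW} use randomness only to bound
the total number of wrong replies. Our last result shows that such an analysis
cannot give Theorem~\ref{thm:wc}. In the \emph{linearly bounded} model a
deterministic algorithm announces its length $Q$, and it must find the target
whenever at most $pQ$ replies are wrong.

\begin{theorem}\label{thm:lies}
Let $n\ge2$, $\frac14\le p<\frac12$ and $\widehat N=\max\{2,\eps n\}$. In the
linearly bounded model, the least length $Q$ of an algorithm for the $n$-vertex
path satisfies
\[
\log\widehat N-\log\log\widehat N-\bigo(1)\le IQ\le\log\widehat N+\bigo(1).
\]
\end{theorem}

\begin{table}[htb]
\caption{Three effective sizes, for $p\ge\frac14$. For fixed $\delta\le\frac14$
and effective size $x\to\infty$, the worst-case complexity is
$(1+o(1))(\log x)/I$.}
\label{tab:res}
\centering
\medskip
\begin{tabular}{lcl}
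\toprule
\emph{Problem} & \emph{Effective size} & \emph{Reference}\\
\midrule
Sorted array, independent noise & $n$ & \cite{DLU,GP}\\
Path, a fraction $p$ of lies & $\eps n$ & Theorem~\ref{thm:lies}\\
Hardest graph, independent noise & $\eps^2n$ & Theorem~\ref{thm:wc}\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:res} compares the three problems. We do not determine the
$\bigo(\log\Lambda)/I$ term of Theorem~\ref{thm:exp}, and we do not know whether
the upper bound of Theorem~\ref{thm:lies} extends to all graphs.

\subsection{Comparison with previous works}

\subsubsection{Upper bounds for noisy graph search}

Emamjomeh-Zadeh, Kempe and Singhal~\cite{EKS} introduced the problem and, for
constant $p$, obtained the expected complexity
$(1-\delta)(\log n)/I+o(\log n)+\bigo(\log^2\delta^{-1})$. Dereniowski, Tiegel,
Uzna\'nski and Wolleb-Graf~\cite{DTUW} gave a strategy of length $(\log n)/I$ in
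the linearly bounded model and derived a bound for independent noise from it.
The best earlier bounds that we know are those of~\cite{DLU}:
\[
\frac{\log n+\bigo(\log\log n)+\bigo(\log\delta^{-1})}{I}
\qquad\text{and}\qquad
\frac{\log n+\bigo(\sqrt{\log n\log\delta^{-1}})+\bigo(\log\delta^{-1})}{I}
\]
in the expected and the worst-case setting, respectively. Our algorithms replace
each occurrence of $n$ by $N$. For $p<\frac14$ we have $N=\Theta(n)$, which is
why Theorems~\ref{thm:wc} and~\ref{thm:lies} concentrate on $p\ge\frac14$.

\subsubsection{Lower bounds}

For arrays, Ben-Or and Hassidim~\cite{BH} proved that $(1-\delta)(\log n-10)/I$
comparisons are needed in expectation. For constant $p$, Gu and Xu~\cite{GX}
determined the expected complexity to be
$(1\pm o(1))((1-\delta)(\log n)/I+2(\log\delta^{-1})/K)$. Converses for the
binary symmetric channel with feedback, such as those in~\cite{PPV}, also apply
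to arrays. Our upper bounds show that these results cannot be transferred to
graphs uniformly in $p$.

For vertex queries on a path, Emamjomeh-Zadeh, Kempe, Mahdian and
Schapire~\cite{EKMS} proved the lower bound $(\log n)/I-o(\log n)$ for constant
$p$. Theorems~\ref{thm:exp}(b) and~\ref{thm:wc}(b) allow $p$ and $\delta$ to
depend on $n$. The authors of~\cite{DLU} note the absence of lower bounds on the
lower-order terms that depend on $n$. For fixed $p\ge\frac14$ and
$\delta\le\frac14$, Corollary~\ref{cor:wc} shows that their square-root term for
graphs is necessary.

\subsection{Overview of the techniques}

Deciding between two candidates costs order $\eps^{-2}$ queries. Our starting
point is that discarding one of \emph{three} candidates, with constant
confidence, costs only $\bigo(1)$ queries, however small $\eps$ is. Indeed, a
reply at the median of three vertices supports at most one of them. Some
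candidate is therefore supported by at most a third of the replies, whereas the
target is supported by about half of them or more. So a list of $\eps^{-2}$
candidates can be cut down to two for the price of one noisy bit.

We combine this with multiplicative weights. At regular intervals a knockout
among the heaviest vertices selects two survivors, whose weights are then raised
to a sizable part of the total. The target thus skips the last factor of about
$\eps^{-2}$ in the growth of its weight. The search continues with the same
weights, so the deviation of the noise is paid for only once, and this gives the
sharp constants. The pairing of opposite replies and the tuning of the update
rate come from~\cite{DTUW}. As in~\cite{DLU}, we track the weight of the target,
and one procedure serves both settings. The final confirmation stage goes back
to Burnashev~\cite{Bur}.

For the lower bounds, the adversary answers through a binary symmetric channel
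until the algorithm queries an edge that contains the target. The queried
vertices then form a list that must hit this edge. The list has length about
$\eps^{-2}$, which accounts for the same factor. The rest uses the hypothesis
testing method of channel coding (see~\cite{PPV}) and separate counts of near
and far queries, an idea of Gu and Xu~\cite{GX}. For lies we use Berlekamp's
volume~\cite{Ber}. There a query removes only a small part of the volume of the
queried vertex, and the saving shrinks to $\eps^{-1}$.

\subsection{Other related work}

Noisy binary search with an optimal leading term goes back to Burnashev and
Zigangirov~\cite{BZ}, and vertex queries in trees were studied by Onak and
Parys~\cite{OP}. Gao, Maranzatto and Reyzin~\cite{GMR} analyze the strategy that
simply follows the replies in graphs of small diameter. Our upper bounds for
independent noise make no assumption on the graph. The last formula of
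Corollary~\ref{cor:wc} has the shape of the sphere-packing exponent of a very
noisy channel~\cite{Gal}, with $N$ as the number of messages. For second-order
terms of variable-length feedback codes over a fixed channel, see~\cite{Yav}.

\section{Preliminaries}

\paragraph*{Model specifics}
A reply to a query $q$ is a vertex $u$. It is a \emph{yes-answer} if $u=q$ and a
\emph{no-answer} if $u$ is a neighbor of $q$. The vertices \emph{compatible}
with the reply form the set $C(q,u)$, where $C(q,q)=\{q\}$ and
$C(q,u)=\{v:d(u,v)<d(q,v)\}$ for a neighbor $u$. A reply is correct if
$\target\in C(q,u)$.

After each query a fresh \emph{error bit} is drawn, equal to $1$ with
probability $p$. The adversary knows the target, the history and this bit. It
chooses a correct reply if the bit is $0$ and an incorrect one otherwise. The
guarantees of an algorithm must hold for every target and every adversary. The
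adversary in our lower bounds for independent noise does not use the history.

\paragraph*{Weights and medians}
For weights $\omega\colon V\to[0,\infty)$, a \emph{median} is a vertex $q$ that
minimizes $\sum_v\omega(v)d(q,v)$. An \emph{update with rate}
$r\in(0,\frac12)$ multiplies the weights of the vertices compatible with a reply
by $2(1-r)$ and all other weights by $2r$.

\begin{lemma}[see \cite{EKS}, Lemma 4]\label{lem:median}
If $q$ is a median and $u$ is its neighbor, then
$\omega(C(q,u))\le\omega(V)/2$. Hence an update after a no-answer at a median
does not increase $\omega(V)$.
\end{lemma}
\begin{proof}
Moving from $q$ to $u$ changes the minimized sum by at most
$\omega(V)-2\omega(C(q,u))$, so this quantity is nonnegative. The total weight
after the update is $2r\omega(V)+2(1-2r)\omega(C(q,u))\le\omega(V)$.
\end{proof}

\paragraph*{Mathematical tools}
Let $D(r\|p)=r\log\frac rp+(1-r)\log\frac{1-r}{1-p}$, so that
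$I(r)=D(r\|\frac12)$. For $x,y\ge0$ we use the standard normal tail estimates
\begin{equation}\label{eq:psi}
\Psi(x)=\Theta\bigl(2^{-x^2}/(1+x)\bigr),\qquad \Psi(x+y)\le2^{-y^2}\Psi(x).
\end{equation}
The following facts are proved in Appendix~\ref{app}.

\begin{proposition}\label{prop:calc}
Let $0<p<\frac12$.
\begin{enumerate}
\item[(i)] $2\eps^2\le I\le4\eps^2$ and $K\ge I$. If $p\ge\frac14$, then
$\Gamma-1\le8\eps$.
\item[(ii)] If $p\le r\le\frac12$, then
$\kappa\sqrt{D(r\|p)}\le\sqrt{I(p)}-\sqrt{I(r)}\le\kappa^{-1}\sqrt{D(r\|p)}$.
\item[(iii)] If $p\ge\frac14$, then $\sqrt{D(r\|p)}$ and $\sqrt{I(r)}$ are
$\bigo(1)$-Lipschitz in $r\in[\frac18,\frac34]$.
\item[(iv)] If $\delta\le\frac14$, $y\ge0$ and $|y-\log N|=\bigo(\log\Lambda)$,
then $|\sqrt y-\sqrt{\log N}|=\bigo(\beta\log\Lambda/\sqrt\Lambda)$.
\end{enumerate}
\end{proposition}

\begin{proposition}[Zubkov and Serov \cite{ZS}]\label{prop:zs}
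Let $X\sim\Bin(Q,\rho)$ with $0<\rho<1$, let $1\le\ell\le Q-1$ be an integer,
and let $x=\operatorname{sgn}(\ell-\rho Q)\sqrt{QD(\ell/Q\|\rho)}$. Then
$\Pr[X>\ell]\le\Psi(x)\le\Pr[X\ge\ell]$.
\end{proposition}

In particular, for integers $1\le\ell\le Q/2$,
\begin{equation}\label{eq:fair}
\Pr[\Bin(Q,\tfrac12)\le\ell]\ge\Psi\bigl(\sqrt{QI(\ell/Q)}\bigr).
\end{equation}
We also use Hoeffding's inequality in its maximal form~\cite{Hoe}. If $t$
independent centered variables each range over an interval of length $b$, then
some partial sum reaches $x>0$ with probability at most $\exp(-2x^2/(tb^2))$.

\section{Graph Searching Algorithm}

We begin with the knockout, whose cost does not depend on $\eps$. The schedule
of repetitions follows the tournament for noisy maximum of Feige et
al.~\cite{FRPU}.

\begin{lemma}\label{lem:knockout}
Given a set $U$ of $m$ vertices and $0<\eta\le\frac12$, a deterministic
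procedure selects at most two of them using $\bigo(m\log\eta^{-1})$ queries, and
no queries if $m\le2$. If $\target\in U$, then $\target$ is selected with
probability at least $1-\eta$.
\end{lemma}
\begin{proof}
Proceed in stages $j=1,2,\dots$ while at least three candidates remain. In stage
$j$, split the candidates into triples, leaving at most two aside. For each
triple, take a median for the weights that are $1$ on the triple and $0$
elsewhere. Query it $b_j=\lceil18\ln(2^j/\eta)\rceil$ times, and discard a
member of the triple that is compatible with the fewest replies.

A no-answer is compatible with at most one member by Lemma~\ref{lem:median}, and
so is a yes-answer. Thus the target is discarded only if at most $b_j/3$ of the
replies for its triple are correct. The expected number of correct replies is at
least $b_j/2$, so this has probability at most $e^{-b_j/18}\le\eta2^{-j}$. These
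probabilities sum to at most $\eta$.

Each stage discards at least a fifth of the candidates. The number of queries is
therefore at most $\sum_j(4/5)^{j-1}mb_j=\bigo(m\log\eta^{-1})$.
\end{proof}

Let $c_0$ be a sufficiently large absolute constant, and set
\[
s=\Bigl\lceil\frac1{c_0I\Lambda}\Bigr\rceil,\quad
J=\lceil c_0^2\Lambda^2\rceil,\quad
m=\min\Bigl\{n,\Bigl\lceil\frac1{I\Lambda^3}\Bigr\rceil\Bigr\},\quad
\theta=4N\Lambda^3,\quad M=24J\theta .
\]
Note that $\Lambda\ge4$, $\delta\ge2^{-\Lambda}$, $m\theta\ge4n$, and
\begin{equation}\label{eq:M}
\log N\le\log M\le\log N+5\log\Lambda+2\log c_0+8 .
\end{equation}
Queries made outside the knockouts are called \emph{main}. The \emph{time} $t$
is the number of main queries made so far, and its \emph{block} is
$\lfloor t/s\rfloor$.

\begin{mdframed}
\begin{algo}[Search with boosts]\label{alg}
The parameters are a rate $r\in[p,\frac12)$, an integer
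$1\le Q\le c_0\Lambda/I$, and a threshold $h\in\{1,2,\dots,\infty\}$.

\smallskip\noindent
\emph{Initialization:} $\omega(v)=1$ for all $v$. Then repeat the following two
steps.

\smallskip\noindent
\emph{Round:} choose a median $q$ and query it until the no-answers of this
round outnumber its yes-answers. Update the weights with rate $r$, using only
the last reply.

\smallskip\noindent
\emph{Boost:} if the round ended in a later block than it began, apply
Lemma~\ref{lem:knockout} to the $m$ heaviest vertices with
$\eta=\delta/(2J\Lambda)$. Add $n/J$ to the weight of each selected vertex.

\smallskip\noindent
\emph{Stop condition:} as soon as $t=Q$, or the yes-answers of the current round
outnumber its no-answers by $h$, return the vertex just queried.
\end{algo}
\end{mdframed}

\begin{lemma}\label{lem:cost}
The total weight never exceeds $3n$, and the knockouts use $\bigo(1/I)$ queries
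in all.
\end{lemma}
\begin{proof}
There are at most $Q/s\le J$ boosts, and each adds at most $2n/J$. Every update
follows a no-answer at a median, so it does not increase the total weight.

A knockout makes queries only if $m\ge3$. Then $m\le2/(I\Lambda^3)$, and
$\log\eta^{-1}=\bigo(\Lambda)$. The total cost is
$\bigo(Jm\Lambda)=\bigo(1/I)$.
\end{proof}

We may draw the error bits of the main queries and of the knockout queries from
two independent infinite i.i.d.\ sequences. Let $X_t$ be the number of ones
among the first $t$ bits of the main sequence, and put
\[
W_t=(2r)^{X_t}(2(1-r))^{t-X_t}.
\]
This is the weight that the target would have if every main reply caused an
update and there were no boosts. Call a run \emph{regular} if
\begin{enumerate}
\item[(R1)] $W_{t'}\le2W_t$ whenever $t,t'\le Q$ lie in the same block, and
\item[(R2)] the target is selected in every knockout that it enters.
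\end{enumerate}

\begin{lemma}\label{lem:regular}
A run is regular with probability at least $1-\delta/\Lambda$.
\end{lemma}
\begin{proof}
Condition (R2) fails with probability at most $J\eta=\delta/(2\Lambda)$.
Condition (R1) is trivial if $s=1$. If $s\ge2$, then $I<1/c_0$, and so
$p\ge\frac14$.

In that case the increments of $\log W_t$ range over an interval of length
$\log\frac{1-r}{r}\le\log\Gamma=\bigo(\sqrt I)$. Their mean is $I-D(p\|r)$,
which lies in $[0,I]$. Within a block there are $s-1\le1/(c_0I\Lambda)$
increments, so their total drift is at most $\frac14$. By Hoeffding's
inequality, $\log W_t$ stays within $\frac12$ of its value at the start of the
block, except with probability $2e^{-\Omega(c_0\Lambda)}$. There are at most
$J+1$ blocks. Since $\delta\ge2^{-\Lambda}$, for large $c_0$ condition (R1)
fails with probability at most $\delta/(2\Lambda)$.
\end{proof}

The next lemma is the core of both upper bounds. It says that $W_t$ only has to
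reach $M$, which is $N$ up to a power of $\Lambda$.

\begin{lemma}\label{lem:key}
Suppose that a regular run makes a $t$-th main query and that $W_t\ge M$. Then
this query is to $\target$, and after it the no-answers of the current round do
not outnumber the yes-answers.
\end{lemma}
\begin{proof}
We start with two observations about a round.

First, a complete round consists of $j$ yes-answers and $j$ no-answers, for some
$j\ge0$, followed by one no-answer. A yes-answer and a no-answer at the same
vertex cannot both be correct. So the first $2j$ replies multiply $W$ by at most
$(4r(1-r))^j\le1$. The last reply multiplies $W$ and $\omega(\target)$ by the
same factor, which is at most $2$. Hence a complete round at most doubles $W$.
Moreover, the ratio $\omega(\target)/W$, observed between rounds, starts at $1$
and never decreases.

Second, any initial part of a round at a vertex $q\ne\target$ also at most
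doubles $W$. Indeed, all its yes-answers are wrong, and its no-answers exceed
them by at most one.

Suppose now that the conclusion fails, and let $u<t$ be the time at which the
round of the $t$-th main query began. By the two observations,
$W_u\ge M/2\ge2\theta$. Put $u_0=0$, and let $u_1<u_2<\dots$ be the times of the
boosts up to and including $u$. Every time $u'\le u$ at which a round begins
lies in the same block as the latest $u_i\le u'$. So $W_{u'}\le2W_{u_i}$ by
(R1), and therefore $W_{u_{i+1}}\le4W_{u_i}$. Taking $u'=u$ shows that
$W_{u_i}\ge\theta$ for some $i$. Since $W_0=1$, the least such $i$ is positive
and satisfies
\[
\theta\le W_{u_i}<4\theta .
\]

Just before the boost at time $u_i$ we have $\omega(\target)\ge\theta$. The
total weight is at most $3n<m\theta$, so $\target$ is among the $m$ heaviest
vertices. By (R2) it receives the boost, after which
$\omega(\target)/W>n/(4J\theta)$. The ratio never decreases. Thus, when the
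round starting at time $u$ begins,
\[
\omega(\target)>\frac{n}{4J\theta}\cdot\frac M2=3n .
\]
This contradicts Lemma~\ref{lem:cost}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exp}(a) (Expected strategy length)}

Run Algorithm~\ref{alg} with
\[
r=p,\qquad Q=\lfloor c_0\Lambda/I\rfloor,\qquad
h=\Bigl\lceil\frac{\log(72c_0\Lambda/\delta)}{\log\Gamma}\Bigr\rceil .
\]
Let $S_t=t-2X_t$. This is a random walk with steps $\pm1$ and drift $2\eps$.

\begin{lemma}\label{lem:exp-correct}
With these parameters the algorithm fails with probability at most $\delta$.
\end{lemma}
\begin{proof}
The run is irregular with probability at most $\delta/4$. By
Lemma~\ref{lem:key}, a regular run that stops at time $Q$ is correct unless
$W_Q<M$. We have
\[
\bigl(\E[W_1^{-1/2}]\bigr)^2=\tfrac12\bigl(1+\sqrt{1-4\eps^2}\bigr)
\le1-\eps^2\le e^{-I/4}.
\]
Markov's inequality gives $\Pr[W_Q<M]\le\sqrt M e^{-IQ/8}$. By~\eqref{eq:M},
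this is at most $\delta/4$ for large $c_0$.

It remains to consider a round at $q\ne\target$ that reaches the threshold $h$.
All its yes-answers are wrong, so by time $Q$ the walk $S$ falls at least $h$
below its running maximum. Thus for some level $j\ge0$, first visited by time
$Q$, the walk goes on to reach $j-h$ before $j+1$. Given this first visit, the
gambler's ruin formula puts the probability at
\[
\frac{1-\Gamma^{-1}}{\Gamma^h-\Gamma^{-1}}\le8\eps\Gamma^{-h},
\]
where we used $1-\Gamma^{-1}\le4\eps$ and $\Gamma^h\ge2$. By Doob's $L^2$
inequality, the expected number of nonnegative levels visited by time $Q$ is at
most $1+2\eps Q+2\sqrt Q$. Since $\eps^2Q\le c_0\Lambda$, the total probability
is at most $36c_0\Lambda\Gamma^{-h}\le\delta/2$.
\end{proof}

\begin{lemma}\label{lem:exp-length}
With these parameters the expected number of queries is at most
$(\log N+\bigo(\log\Lambda))/I+(\log\delta^{-1})/K$.
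\end{lemma}
\begin{proof}
Let $\tau$ be the first time with $W_\tau\ge\Lambda M$, and let $\tau'$ be the
first later time with $S_{\tau'}=S_\tau+h$. The increments of $\log W_t$ have
mean $I$ and are at most $1$. Wald's identity for $\min\{\tau,t\}$, with
$t\to\infty$, gives $\E[\tau]\le(\log(\Lambda M)+1)/I$. In the same way,
\[
\E[\tau'-\tau]\le\frac h{2\eps}
\le\frac{\log(72c_0\Lambda/\delta)}{K}+\frac1{2\eps}
\le\frac{\log\delta^{-1}}K+\frac{\bigo(\log\Lambda)}I .
\]

The process $1/W_t$ is a nonnegative martingale. By the maximal inequality,
$W_t\ge M$ for all $t\ge\tau$ with probability at least $1-1/\Lambda$. Suppose
that this holds and that the run is regular. By Lemma~\ref{lem:key}, the main
queries from time $\tau$ on, if there are any, belong to one round at $\target$.
The lead of the yes-answers in this round is nonnegative at time $\tau$ and then
changes exactly as $S$ does. So the algorithm stops by time $\tau'$.

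The remaining runs have probability at most $2/\Lambda$ and make at most $Q$
main queries. They contribute $\bigo(1/I)$ to the expectation, and so do the
knockouts. The bound follows from~\eqref{eq:M}.
\end{proof}

The two lemmas prove the deterministic statement. For the factor $1-\delta$ we
use the reduction of~\cite{BH}. With probability $\delta-\delta/\Lambda$, return
an arbitrary vertex at once. Otherwise run the above algorithm with
$\delta/\Lambda$ in place of $\delta$. The failure probability is at most
$\delta$. The coefficient of $(\log N)/I$ becomes $1-\delta+\delta/\Lambda$, and
the other terms grow by $\bigo(\log\Lambda)/I$. Since $\log N\le\Lambda$, this
proves Theorem~\ref{thm:exp}(a). \qed

\subsection{Proof of Theorem~\ref{thm:wc}(a) (Worst-case strategy length)}

Put $\beta'=\beta+2/\sqrt\Lambda$. By~\eqref{eq:psi} and $\Lambda\ge4$, we have
$\Psi(\beta')\le2^{-4/\Lambda}\delta\le\delta-\delta/\Lambda$. For an absolute
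constant $c_1$ chosen below, let
\[
Q=\Bigl\lceil\frac1I\Bigl(\sqrt{\log M}+\frac{\beta'}{\kappa}
+\frac{c_1}{\sqrt\Lambda}\Bigr)^2\Bigr\rceil .
\]
Then $Q\ge IQ\ge\log N+\beta^2=\Omega(\Lambda)$.

On the interval $[pQ,Q/2]$ the function $a(x)=\sqrt{QI(x/Q)}$ decreases from
$\sqrt{IQ}$ to $0$. By Proposition~\ref{prop:calc}(iii) it is
$\bigo(1/\sqrt Q)$-Lipschitz. Choose $c_1$, independently of $c_0$, so that it
is $(c_1/\sqrt\Lambda)$-Lipschitz. By~\eqref{eq:M} we have
$IQ=\bigo(\Lambda+\log c_0)$, so $Q\le c_0\Lambda/I$ for large $c_0$.

Let $x$ solve $a(x)=\sqrt{\log M}$, and put $\ell=\lfloor x\rfloor$. Since
$a(pQ)-a(x)\ge c_1/\sqrt\Lambda$, we have $x\ge pQ+1$. Therefore
$pQ\le\ell<Q/2$ and
\[
\sqrt{\log M}\le a(\ell)\le\sqrt{\log M}+c_1/\sqrt\Lambda .
\]

Run Algorithm~\ref{alg} with this $Q$, with $r=\ell/Q$ and with $h=\infty$. By
Proposition~\ref{prop:calc}(ii),
\[
\sqrt{QD(r\|p)}\ge\kappa\bigl(\sqrt{IQ}-a(\ell)\bigr)\ge\beta' .
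\]
Proposition~\ref{prop:zs} now gives $\Pr[X_Q>\ell]\le\delta-\delta/\Lambda$. If
$X_Q\le\ell$, then $W_Q\ge2^{QI(r)}\ge M$. By Lemmas~\ref{lem:regular}
and~\ref{lem:key}, the algorithm returns $\target$ with probability at least
$1-\delta$.

The algorithm makes at most $Q^+=Q+\bigo(1/I)$ queries. Since
$IQ=\Omega(\Lambda)$,
\[
\sqrt{IQ^+}\le\sqrt{\log M}+\beta/\kappa+\bigo(1/\sqrt\Lambda).
\]
The claim follows from~\eqref{eq:M}, Proposition~\ref{prop:calc}(iv) and
$\beta=\Omega(1)$. \qed

\section{Lower Bounds on a Path}\label{sec:lower}

Number the vertices of the path $1,\dots,n$. Let
$k=\lfloor n/2\rfloor\ge n/3$, and form the \emph{pairs} $B_i=\{2i-1,2i\}$ for
$1\le i\le k$. We refer to the no-answers as the directions \emph{left} and
\emph{right}. At an endpoint, the direction that leads off the path stands for
the yes-answer.

Suppose that $\target\in B_i$. A query is \emph{near} if it lies in $B_i$ and
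\emph{far} otherwise. The adversary replies as follows.
\begin{itemize}
\item To a far query it gives the direction of $B_i$ if the error bit is $0$,
and the opposite direction otherwise.
\item To a near query it gives the vertex $\target$ if the error bit is $0$, and
the other vertex of $B_i$ otherwise.
\end{itemize}
In both cases the reply is legal, and it is correct exactly when the bit is $0$.

We also run the algorithm in two auxiliary experiments. Under $P_0$, each query
receives an independent uniformly random direction. Under $P_i$, each query
receives the direction of the midpoint of the edge $B_i$, reversed independently
with probability $p$. For either target in $B_i$, the real run has law $P_i$ up
to and including the choice of the first near query.

For a given $i$, let $X_t$ count the first $t$ replies that point away from that
midpoint, and let $W_t=(2p)^{X_t}(2(1-p))^{t-X_t}$. The increments of $X_t$ are
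i.i.d.\ with mean $p$ under $P_i$ and with mean $\frac12$ under $P_0$. The
likelihood ratio of $P_i$ to $P_0$ after $t$ replies is $W_t$. We regard the
random bits of the algorithm as drawn at time $0$.

\subsection{Proof of Theorem~\ref{thm:exp}(b) (Expected strategy length)}

Fix an algorithm with failure probability at most $\delta$. Since
$T\le\Lambda/I$, we may assume that its expected length is at most $\Lambda/I$
for each target. Choose the target uniformly from $\{1,\dots,2k\}$. Let $\sigma$
be the number of queries before the first near query, or the total number of
queries if there is no near query. The next two lemmas count disjoint sets of
queries, so together they prove the theorem.

\begin{lemma}
$\E[\sigma]\ge((1-\delta)\log N-\bigo(\log\Lambda))/I$.
\end{lemma}
\begin{proof}
Put $Q=\lceil\Lambda^2/I\rceil$ and $R=k/(\Lambda Q)$. Then
$nI/(6\Lambda^3)\le R\le nI/2$. If $R\le1$, then $\log N=\bigo(\log\Lambda)$ and
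there is nothing to prove. So assume $R>1$. Then $N=nI$ and
$\log N-\bigo(\log\Lambda)\le\log R\le\Lambda$.

Call the queries and the final output \emph{actions}. Let $F_i$ be the event
that one of the first $Q$ actions lies in $B_i$. On $F_i$ we have $\sigma<Q$,
and the first such action is determined by the first $\sigma$ replies. A correct
run with fewer than $Q$ queries belongs to $F_i$. Markov's inequality therefore
gives $P_i(F_i)\ge1-\delta-1/\Lambda$.

At most $Q$ of the events $F_i$ occur in any one run. Changing the measure at
time $\sigma$, we get
\[
\frac1k\sum_{i=1}^kP_i(F_i,\ W_\sigma\le R)
\le\frac Rk\sum_{i=1}^kP_0(F_i)\le\frac{RQ}{k}=\frac1\Lambda .
\]
Let $\sigma'=\min\{\sigma,Q\}$. For the random target it follows that
$\Pr[W_{\sigma'}>R]\ge1-\delta-2/\Lambda$.

Under $P_i$ the process $1/W_t$ is a martingale, so $\E[1/W_{\sigma'}]=1$. The
negative part of $\log W$ is at most $1/W$. Wald's identity now yields
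\[
I\,\E[\sigma']=\E[\log W_{\sigma'}]
\ge\Bigl(1-\delta-\frac2\Lambda\Bigr)\log R-1
\ge(1-\delta)\log N-\bigo(\log\Lambda).\qedhere
\]
\end{proof}

\begin{lemma}
For each target in $\{1,\dots,2k\}$, the expected number of near queries is at
least $(\log\delta^{-1})/K-3/I$.
\end{lemma}
\begin{proof}
Let $B_i=\{v,v'\}$, and compare the real runs with targets $v$ and $v'$. A reply
to a far query has the same law in both. For a near query, the Kullback--Leibler
divergence between the two laws is $D(p\|1-p)=K$. Both runs have finite expected
length. By the chain rule, the divergence between their transcripts is $K$ times
the expected number of near queries under $v$.

The output is $v$ with probability at least $1-\delta$ in the first run and at
most $\delta$ in the second. By data processing, the divergence is at least
\[
(1-2\delta)\log\frac{1-\delta}{\delta}\ge\log\delta^{-1}-3 .
\]
Divide by $K$ and use $K\ge I$.
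\end{proof}

\subsection{Proof of Theorem~\ref{thm:wc}(b) (Worst-case strategy length)}

We may assume that $\Lambda$ exceeds a large constant, since otherwise the error
term makes the claim trivial. The claimed bound on $\sqrt{IQ}$ is then
$\Omega(\sqrt\Lambda)$. By adding dummy queries, it suffices to treat algorithms
that make exactly $Q$ queries, where $Q\ge c\Lambda$ for a small absolute
constant $c>0$. We may also assume $IQ=\bigo(\Lambda)$, since otherwise the
claim holds.

Let $X\sim\Bin(Q,p)$, and let $\ell$ be the largest integer with
$\Pr[X>\ell]>\delta$.

\begin{lemma}\label{lem:list}
We have $\ell+1\le Q/2$ and $\Pr[\Bin(Q,\frac12)\le\ell]\le(Q+1)/k$.
\end{lemma}
\begin{proof}
Let the target be a uniformly random vertex of $B_1$. The replies to far queries
can be simulated without knowing the target, and each near query returns a noisy
copy of one unknown bit. The algorithm thus decides this bit from $Q$ noisy
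copies. Majority is the optimal rule for that task, so $\delta\ge\Pr[X>Q/2]$.
Hence $\ell<\lfloor Q/2\rfloor$.

Next, let $F_i$ be the event that a query or the output lies in $B_i$. This
event is decided before any near query is answered, so $P_i(F_i)\ge1-\delta$. At
most $Q+1$ of these events occur in a run, so $P_0(F_i)\le(Q+1)/k$ for some $i$.
For this $i$, the choice of $\ell$ gives
\[
P_i(X_Q\le\ell)<1-\delta\le P_i(F_i).
\]
The likelihood ratio $W_Q$ decreases with $X_Q$. By the Neyman--Pearson lemma,
$P_0(X_Q\le\ell)\le P_0(F_i)$.
\end{proof}

The maximality of $\ell$ gives $\Pr[X\ge\ell+2]\le\delta$. Moreover
$1\le\ell+2\le Q/2+1\le3Q/4$. Proposition~\ref{prop:zs}, applied at $\ell+2$,
shows that
\[
\ell+2>pQ\qquad\text{and}\qquad\sqrt{QD((\ell+2)/Q\|p)}\ge\beta .
\]
By Proposition~\ref{prop:calc}(iii) we get $\ell+2-pQ=\Omega(\sqrt Q)$, so
$\ell\ge pQ$ because $Q$ is large. We also get
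$\sqrt{QD(\ell/Q\|p)}\ge\beta-\bigo(1/\sqrt\Lambda)$. Write
$a=\sqrt{QI(\ell/Q)}$. Proposition~\ref{prop:calc}(ii) gives
\begin{equation}\label{eq:wc-low}
\sqrt{IQ}\ge a+\kappa\beta-\bigo(1/\sqrt\Lambda).
\end{equation}

It remains to bound $a$. By~\eqref{eq:fair} and Lemma~\ref{lem:list},
\[
\Psi(a)\le\frac{Q+1}{k}=\bigo\Bigl(\frac{\Lambda}{nI}\Bigr).
\]
Since $a\le\sqrt{IQ}=\bigo(\sqrt\Lambda)$, estimate~\eqref{eq:psi} implies
$a^2\ge\log(nI)-\bigo(\log\Lambda)$. As $a^2\ge0$, also
$a^2\ge\log N-\bigo(\log\Lambda)$. By Proposition~\ref{prop:calc}(iv),
$a\ge\sqrt{\log N}-\bigo(\beta\log\Lambda/\sqrt\Lambda)$. Substituting this
into~\eqref{eq:wc-low} completes the proof. \qed

\section{Linearly Bounded Lies}

\subsection{Proof of Theorem~\ref{thm:lies} (Lower bound)}

Consider a correct algorithm of length $Q$, and let $L=\lfloor pQ\rfloor$. Let
$\ell_v$ be the number of replies so far that are incompatible with $v$. When
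$j$ queries remain, define the \emph{volume} as
\[
\sum_v\varphi_j(\ell_v),\qquad\text{where}\quad
\varphi_j(x)=\Pr[\Bin(j,\tfrac12)\le L-x].
\]
The adversary always gives the direction that leaves the larger volume, with the
endpoint convention of Section~\ref{sec:lower}.

We have $\varphi_j(x)=\frac12(\varphi_{j-1}(x)+\varphi_{j-1}(x+1))$. Every
vertex other than the queried vertex $q$ is compatible with exactly one of the
two directions. So the average of the two possible new volumes is smaller than
the old volume by at most
\[
\tfrac12\bigl(\varphi_{j-1}(\ell_q)-\varphi_{j-1}(\ell_q+1)\bigr)
\le\tfrac12\max_x\Pr[\Bin(j-1,\tfrac12)=x]\le\frac1{2\sqrt j}.
\]
The total loss is at most $\sqrt Q$. The final volume is the number of vertices
with $\ell_v\le L$, which is at most $1$ for a correct algorithm. Hence
\[
n\Pr[\Bin(Q,\tfrac12)\le L]\le1+\sqrt Q .
\]

For $Q\ge8$, Proposition~\ref{prop:calc}(iii) gives $QI(L/Q)\le IQ+\bigo(1)$.
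By~\eqref{eq:psi} and~\eqref{eq:fair}, the probability above is then
$\Omega(2^{-IQ}/\sqrt{1+IQ})$. This is also true for $Q<8$, when the probability
is at least $2^{-7}$. Multiplying by $\eps$, we obtain
$\eps n=\bigo((1+IQ)2^{IQ})$. It follows that
$IQ\ge\log\widehat N-\log\log\widehat N-\bigo(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:lies} (Upper bound)}

Extend the path by two virtual vertices $0$ and $n+1$.

\begin{mdframed}
\begin{algo}[Searching a path with lies]\label{alg:lies}
\emph{Initialization:} give weight $1$ to each real vertex and weight
$1/(\Gamma-1)$ to each virtual vertex. All updates use rate $p$.

\smallskip\noindent
\emph{In each step:} choose a median $q$ of the extended path. If $q$ is
virtual, update for the reply that points into the path, without making a query.
If $q$ is real, query it, and update only if the reply is a no-answer.

\smallskip\noindent
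\emph{Stop condition:} after $Q$ queries, return a vertex with the most
yes-answers.
\end{algo}
\end{mdframed}

By Lemma~\ref{lem:median} the total weight never exceeds $n+2/(\Gamma-1)$. A
virtual step multiplies every real weight by $2(1-p)>1$, so only finitely many
virtual steps occur between two queries. Write $\omega_{<}(v)$ and
$\omega_{>}(v)$ for the total weights strictly to the left and to the right of
$v$.

\begin{lemma}\label{lem:flat}
At all times, every real vertex $v$ satisfies
$\omega(v)\le\Gamma(\Gamma-1)\min\{\omega_<(v),\omega_>(v)\}$.
\end{lemma}
\begin{proof}
The virtual weights make this true initially. An update at $q=v$ multiplies
$\omega(v)$ by the smaller factor $2p$, so it preserves the inequality. By
symmetry it remains to consider an update at $q<v$.

Such an update does not change $x=\omega(v)/\omega_>(v)$, and
$x\le\Gamma(\Gamma-1)$ by induction. Before the update, Lemma~\ref{lem:median}
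gives $\omega_<(v)\ge\omega(v)+\omega_>(v)$. An update changes the ratio of the
weights of two sets by a factor of at most $\Gamma$. So afterwards
\[
\frac{\omega(v)}{\omega_<(v)}\le\frac{\Gamma x}{1+x}.
\]
If $x\ge\Gamma-1$, the right side is at most $x$. Otherwise it is at most
$\Gamma x\le\Gamma(\Gamma-1)$.
\end{proof}

By Lemma~\ref{lem:flat} and Proposition~\ref{prop:calc}(i), at all times
\begin{equation}\label{eq:flat}
\omega(\target)\le\Gamma\bigl(1+(\Gamma-1)n/2\bigr)=\bigo(\widehat N).
\end{equation}
Assign the factor $2(1-p)$ to each correct reply and $2p$ to each lie. With at
most $pQ$ lies, the product of all $Q$ factors is at least $2^{IQ}$.

Suppose that the target receives at most half of the yes-answers. Then at least
half of the yes-answers are lies, so their factors have product at most $1$. The
factors of the no-answers are all applied to $\omega(\target)$, and virtual
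steps only increase it. Hence $\omega(\target)\ge2^{IQ}$ at the end. This
contradicts~\eqref{eq:flat} for a suitable $Q=(\log\widehat N+\bigo(1))/I$. For
that $Q$ the target receives a strict majority of the yes-answers, and
Algorithm~\ref{alg:lies} returns it. \qed

\begin{thebibliography}{99}
\small
\bibitem{BH} M.~Ben-Or and A.~Hassidim. The Bayesian learner is optimal for
noisy binary search (and pretty good for quantum as well). \emph{FOCS}, 2008.

\bibitem{Ber} E.~R. Berlekamp. Block coding for the binary symmetric channel
with noiseless, delayless feedback. In \emph{Error-Correcting Codes}, pages
61--88. Wiley, 1968.

\bibitem{Bur} M.~V. Burnashev. Data transmission over a discrete channel with
feedback. Random transmission time. \emph{Problemy Peredachi Informatsii},
12(4):10--30, 1976.

\bibitem{BZ} M.~V. Burnashev and K.~Sh. Zigangirov. An interval estimation
problem for controlled observations. \emph{Problemy Peredachi Informatsii},
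10(3):51--61, 1974.

\bibitem{DLU} D.~Dereniowski, A.~\L{}ukasiewicz and P.~Uzna\'nski. Noisy
(binary) searching: simple, fast and correct. \emph{STACS}, 2025.
arXiv:2107.05753.

\bibitem{DTUW} D.~Dereniowski, S.~Tiegel, P.~Uzna\'nski and D.~Wolleb-Graf. A
framework for searching in graphs in the presence of errors. \emph{SOSA}, 2019.
arXiv:1804.02075.

\bibitem{EKMS} E.~Emamjomeh-Zadeh, D.~Kempe, M.~Mahdian and R.~E. Schapire.
Interactive learning of a dynamic structure. \emph{ALT}, PMLR 117:277--296,
2020.

\bibitem{EKS} E.~Emamjomeh-Zadeh, D.~Kempe and V.~Singhal. Deterministic and
probabilistic binary search in graphs. \emph{STOC}, 2016. arXiv:1503.00805.

\bibitem{FRPU} U.~Feige, P.~Raghavan, D.~Peleg and E.~Upfal. Computing with
noisy information. \emph{SIAM J. Comput.}, 23(5):1001--1018, 1994.

\bibitem{Gal} R.~G. Gallager. \emph{Information Theory and Reliable
Communication}. Wiley, 1968.

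\bibitem{GMR} X.~Gao, T.~Maranzatto and L.~Reyzin. A unified analysis of dynamic
interactive learning. arXiv:2204.07071, 2022.

\bibitem{GP} L.~Gretta and E.~Price. Sharp noisy binary search with monotonic
probabilities. \emph{ICALP}, 2024. arXiv:2311.00840.

\bibitem{GX} Y.~Gu and Y.~Xu. Optimal bounds for noisy sorting. \emph{STOC},
2023. arXiv:2302.12440.

\bibitem{Hoe} W.~Hoeffding. Probability inequalities for sums of bounded random
variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem{OP} K.~Onak and P.~Parys. Generalization of binary search: searching in
trees and forest-like partial orders. \emph{FOCS}, 2006.

\bibitem{PPV} Y.~Polyanskiy, H.~V. Poor and S.~Verd\'u. Feedback in the
non-asymptotic regime. \emph{IEEE Trans. Inform. Theory}, 57(8):4903--4925,
2011.

\bibitem{Yav} R.~C. Yavas. A tight second-order converse bound for
variable-length feedback codes. arXiv:2609.11368, 2026.

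\bibitem{ZS} A.~M. Zubkov and A.~A. Serov. A complete proof of universal
inequalities for the distribution function of the binomial law. \emph{Theory
Probab. Appl.}, 57(3):539--544, 2013. arXiv:1207.3838.
\end{thebibliography}

\appendix
\section{Delegated Proofs}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:calc}]
(i) We have
\[
I=\frac1{\ln2}\sum_{j\ge1}\frac{(2\eps)^{2j}}{2j(2j-1)} .
\]
The first term is at least $2\eps^2$. The ratio $I/(2\eps)^2$ increases with
$\eps$ and equals $1$ at $\eps=\frac12$, so $I\le4\eps^2$. Next,
$K=\frac{4\eps}{\ln2}\operatorname{artanh}(2\eps)\ge8\eps^2\ge I$. Finally,
$\Gamma-1=2\eps/p$.

(ii) For $0\le x\le2\eps$, let $f(x)=I(\frac{1-x}2)\ln2$ and
$g(x)=D(\frac{1-x}2\|p)\ln2$. Then
\[
f''(x)=g''(x)=\frac1{1-x^2}\in[1,\kappa^{-2}],\qquad
f(0)=f'(0)=g(2\eps)=g'(2\eps)=0 .
\]
Integrating $((f')^2)'=2f'f''$ gives $2f\le(f')^2\le2f/\kappa^2$. So the
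derivative of $\sqrt{2f}$ lies in $[1,\kappa^{-1}]$. With $\Delta=2(r-p)$, this
yields
\[
\Delta\le\sqrt{2f(2\eps)}-\sqrt{2f(1-2r)}\le\Delta/\kappa .
\]
Taylor's formula gives $\Delta\le\sqrt{2g(1-2r)}\le\Delta/\kappa$ as well.
Comparing the two estimates proves (ii).

(iii) Let $\rho\in\{p,\frac12\}$. On $[\frac18,\frac34]$ the second derivative
of $D(r\|\rho)$ in $r$ is $\Theta(1)$. Hence $D(r\|\rho)=\Theta((r-\rho)^2)$,
and its first derivative is $\bigo(|r-\rho|)$. The square root is therefore
continuous, with derivative $\bigo(1)$ at every $r\ne\rho$.

(iv) If $\log N\ge\Lambda/4$, then the difference is at most
$|y-\log N|/\sqrt{\log N}=\bigo(\log\Lambda/\sqrt\Lambda)$, and
$\beta=\Omega(1)$. Otherwise
$2\log\delta^{-1}\ge2+\log\delta^{-1}\ge3\Lambda/4$, so
$\beta=\Omega(\sqrt\Lambda)$. In that case the difference is at most
$\sqrt{|y-\log N|}=\bigo(\sqrt{\log\Lambda})$, which is again within the claimed
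bound.
\end{proof}

\end{document}
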